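# Maximal monotone operators without proto-derivatives on $L^p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a separable Hilbert space, every maximally monotone operator is proto-differentiable on a dense subset of its graph. We prove that every infinite-dimensional $L^p$ space with $p\neq2$ carries a maximally monotone operator which is proto-differentiable at no point of its graph. The same holds for every Banach space that contains the spaces $\ell_p^n$ uniformly for some $p\ne2$. On infinite-dimensional $L^p$ with $1<p<2$, the operator can be chosen single-valued, everywhere defined and Hölder continuous.

**Keywords.** Maximal monotone operator, proto-derivative, graphical limit, resolvent, type and cotype

**MSC.** 47H05, 49J53, 49J52, 46B07

## 1 Introduction

Let $X$ be a real Banach space. An operator $B\colon X\rightrightarrows X^*$ is *proto-differentiable* at $z\in\operatorname{gph}B$ if the sets $(\operatorname{gph}B-z)/\tau$ have the same inner and outer limit, with respect to the norm, as $\tau\searrow0$ [11]. This derivative underlies the sensitivity analysis of monotone inclusions in [1].

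Wachsmuth [12] showed that the proto-derivative of a maximally monotone operator on $\ell^2$ need not be maximally monotone. He also showed that, in Hilbert space, it exists and is maximally monotone precisely when the resolvent is directionally differentiable. On a separable Hilbert space, Mignot's extension of Rademacher's theorem [7] therefore yields a dense set of points with a maximally monotone proto-derivative. See [10] for finite dimensions.

Many monotone operators act on $L^p$ or $W^{1,p}$, so one would like the same statement there. On separable reflexive spaces it holds for Lipschitz operators [2, Theorem 6.42]. For general maximally monotone operators on reflexive spaces, inner limits are at least representable by convex functions [3]. We are not aware of an earlier result that decides the question for $L^p$.

We show that the answer is negative, even if one asks for a single point and drops maximality of the derivative. If $X$ contains the spaces $\ell_p^n$ uniformly for some $p\ne2$, then some maximally monotone operator on $X$ is nowhere proto-differentiable (Theorem 6). Thus Mignot's theorem for monotone operators requires type $2-\varepsilon$ and cotype $2+\varepsilon$ for every small $\varepsilon>0$ (Corollary 7). Section 4 treats resolvents and single-valued operators.

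The proof has two parts. In Section 2 we construct a binary tree of linear monotone operators, connected by rank-one splittings, that has no graphical limit along any branch. In Section 3 we build an operator whose blow-ups follow these branches. The idea of moving into a new coordinate at each scale comes from [12]. The passage from rank-one splittings to piecewise affine maps is the lamination technique of convex integration [4, 8].

## 2 Graphical limits of linear monotone operators

In Sections 2 and 3 we assume that $X$ *contains the spaces $\ell_p^n$ uniformly* for some $p\in[1,\infty]\setminus\{2\}$. This means that there is $C$ such that, for every $n$, some $x_1,\dots,x_n\in X$ satisfy
$$C^{-1}\|t\|_p\le\Big\|\sum_i t_ix_i\Big\|\le\|t\|_p\qquad\forall t\in\mathbb R^n.\tag{1}$$
For a closed subspace $Y\subset X$, we equip $Z:=Y\times Y^*$ with the sum norm and set
$$[(x,y),(x',y')]:=\tfrac12\big(\langle x,y'\rangle+\langle x',y\rangle\big),\qquad c(z):=[z,z].$$
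Orthogonality refers to this form, and $z$ is *null* if $c(z)=0$. We say that sets $C_m\subset Z$ *oscillate* if
$$\liminf_{m}\operatorname{dist}(w,C_m)=0<\limsup_m\operatorname{dist}(w,C_m)$$
for some $w\in Z$, i.e., if their inner and outer limits differ.

**Lemma 1.** *There are a closed subspace $Y\subset X$, constants $K\geq1$ and $\theta\in[0,\frac12)$, a partition of $\mathbb N$ into finite blocks $I$, each with a value $d_I\in\mathbb N$, and vectors $a_i,b_i\in Z$ with the following properties.*

1. *Every pair $(|I|,d_I)\in\mathbb N^2$ occurs for infinitely many blocks.*
2. *$[a_i,a_j]=[b_i,b_j]=0$, $[a_i,b_j]=\frac12\delta_{ij}$, and $c(z)=4\sum_{i=1}^\infty[a_i,z][b_i,z]$ for all $z\in Z$.*
3. *For every block $I$, we have $\|b_i\|\le K/d_I$ for $i\in I$, and*
$$\Big\|\sum_{i\in I}t_ia_i\Big\|\le K\,d_I\,|I|^\theta\qquad\text{whenever all }|t_i|\le1.\tag{2}$$

*Proof.* Every subspace of finite codimension $m$ contains families as in (1). Indeed, take $n(m+1)$ such vectors in $X$ and divide them into $n$ groups of size $m+1$. From each group, choose a combination with coefficient vector of $p$-norm one that lies in the subspace.

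Fix consecutive blocks and values satisfying (1.) in the statement. For the $m$-th block, choose vectors $x_i$ as in (1) in a subspace $X_m$ of finite codimension such that $\|x\|\le(1+2^{-m})\|x+x'\|$ for all $x'\in X_m$ and all $x$ in the span of the earlier vectors. This is Mazur's construction, cf. [5, Section 1.a]. The $x_i$ form a Schauder basis of their closed span $Y$, with bounded coordinate functionals $x_i^*$ and uniformly bounded block projections.

For $p>2$ and $i\in I$, set $a_i:=d_I(x_i,0)$, $b_i:=d_I^{-1}(0,x_i^*)$ and $\theta:=1/p$. For $p<2$, set $a_i:=d_I(0,x_i^*)$, $b_i:=d_I^{-1}(x_i,0)$ and $\theta:=1-1/p$. The estimates follow from (1), using Hölder's inequality in the second case. The formula for $c$ is the basis expansion of $\langle x,y\rangle$. ∎

We call an index *plain* if it forms a block of length one and value one. We set
$$e_i:=a_i+b_i,\qquad f_i:=a_i-b_i,\qquad h_i(z):=[e_i,z],\qquad k_i(z):=-[f_i,z].$$
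The vectors $e_i,f_i$ are mutually orthogonal, $c(e_i)=1$, $c(f_i)=-1$, and
$$c(z)=\sum_{i=1}^\infty\big(h_i(z)^2-k_i(z)^2\big).\tag{3}$$
For plain $i$ we have $\|f_i\|\le2K$.

**Positions.** For finite $I\subset\mathbb N$, let $Z_I:=\operatorname{span}\{e_i,f_i:i\in I\}$. A *position on $I$* is a subspace $L\subset Z_I$ of dimension $|I|$ on which $c\ge0$. By (3), this means that $L=\{z\in Z_I:k(z)=Th(z)\}$ for a matrix $T\in\mathbb R^{I\times I}$ of Euclidean operator norm at most one. We extend $T$ by zero and put
$$\widehat L:=\{z\in Z:k(z)=Th(z)\}\supset L .$$
*Adjoining* an unused index $j\notin I$ means replacing $L$ by $L\oplus\mathbb Re_j$. This changes neither $T$ nor $\widehat L$, and we identify the two positions.

A vector of $Z_I$ that is orthogonal to $L$ is orthogonal to $\widehat L$. By the Cauchy–Schwarz inequality, every null vector of $L$ is orthogonal to $L$.

A *splitting* of $L$ is a family of positions
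$$L^s=H\oplus\mathbb R(w_0+sw_1),\quad s\in[-1,1],\qquad L^0=L,\quad L^{1}\ne L^{-1}.\tag{4}$$
We consider the following game. In each move we name a splitting of the current position, and an opponent selects $L^1$ or $L^{-1}$ as the next position.

**Two operations.** Let $L$ be a position on $I$, let $j\notin I$, and let $\xi\neq0$ be a linear functional on $L$ with $\xi^2\le c$.

The *tilt by $\xi$* is the splitting $L^s=\{\ell+s\xi(\ell)f_j:\ell\in L\}\oplus\mathbb Re_j$. We write $\sigma=\pm1$ for the opponent's choice.

Now suppose that $\xi=[G,\cdot]$ for a null vector $G\in Z_I$. The *switch for $G$* consists of the tilt by $\xi$, followed by the splitting
$$\{\ell+\sigma\xi(\ell)f_j:\ell\in L\}\oplus\mathbb R\big(e_j+s(\sigma G+f_j)\big).$$
These are positions, because the last vector is orthogonal to the first summand and $c$ takes the value $1-s^2$ on it. The two endpoints differ, because their null vectors $e_j\pm(\sigma G+f_j)$ are not orthogonal. After a switch, the position contains a null vector
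$$G\pm2a_j\qquad\text{or}\qquad G\pm2b_j ,\tag{5}$$
where the opponent decides on the type and the sign.

Both operations end in a position
$$L'=\{\ell'+tw:\ell\in L,\ t\in\mathbb R\},\qquad \ell':=\ell+\sigma\xi(\ell)f_j,$$
where $w$ is $e_j$ or the vector in (5). We call $\ell'$ the *lift* of $\ell$. A linear functional $\chi$ on $L$ is carried over to $L'$ by $\chi(\ell'+tw):=\chi(\ell)$. The following facts are immediate.

- **(F1)** $c(\ell'+tw)\ge c(\ell')=c(\ell)-\xi(\ell)^2$.
- **(F2)** Every $\ell\in L$ with $\xi(\ell)=0$ belongs to $L'$. In particular, null vectors of $L$ are never lost.
- **(F3)** Let $u\in Z_I$, and assume $[u,G]=0$ in the case of a switch. Then the functional $[u,\cdot]$ on $L$ is carried over to the functional $[u,\cdot]$ on $L'$.

Tilts that are not part of a switch will always use plain indices. After such a tilt by $\beta[u,\cdot]$, with $u\in Z_I$ and $\beta>0$, the vector $\sigma\beta u+f_j$ is orthogonal to $L'$. Hence
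$$\operatorname{dist}(v,\widehat{L'})\ge\frac{\beta\,|[u,v]|}{\beta\|u\|+2K}\qquad\forall v\in Z_I.\tag{6}$$

Thus a tilt pushes the position away from a given vector. We would like to bring it back by a switch with $\|b_j\|$ small, but the opponent may answer with $a_j$. The next lemma overcomes this. If he answers with $b_j$ often enough, the positions oscillate. Otherwise we can average his answers, and the average is small because $\theta<\frac12$.

**Lemma 2.** *Let $L$ be a position on $I$, and let $g\in Z_I$ be a null vector such that $[g,\cdot]\ne0$ and $[g,\cdot]^2\le c$ on $L$. Let $\varepsilon>0$. We have a strategy, starting from $L$, under which every play has one of the following outcomes.*

1. *The play is infinite, and the extensions $\widehat{L_m}$ of its positions oscillate.*
2. *The play stops at a position that contains $L\cap g^\perp$ and a vector $g+r$ with $\|r\|\le\varepsilon$.*

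*Proof.* **Step 1: the search.** Choose integers $R,J$ with
$$R^{1/2-\theta}\ge16,\qquad 512KR^2J^{\theta-1/2}\le\varepsilon,$$
and put
$$N_n:=JR^n,\qquad\rho_n:=N_n^{-1/2},\qquad\eta_n:=4^{-n-2},\qquad\alpha_n:=2^{-n-4}/R,\qquad D_n:=2^n/\alpha_n .$$
Consider the forest with $J$ roots in which every vertex has $R$ children. It has $N_n$ vertices of depth $n$. For each $n\ge1$, reserve a block $I_n$ of length $2N_n$ and value $D_n$, disjoint from $I$. Assign two of its indices to each vertex of depth $n$, using every index once.

We explore the forest by depth-first search. Roots are *open*. Any other vertex is *tested* when it is reached, and the test declares it *open* or *closed*. The search descends only from open vertices.

Each open vertex receives a finitely supported vector. Suppose that the search is at an open vertex of depth $n$, and let $u_0,\dots,u_n$ be the vectors on the path leading to it. We maintain the following properties of the current position $P$.

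- **(I1)** $[u_i,u_j]=1$ and $[u_i,g]=0$ for all $i,j\le n$.
- **(I2)** On $P$ we have
$$c\ge\omega[g,\cdot]^2+\sum_{i\le n}\omega_i[u_i,\cdot]^2 .$$
Here $\omega$ starts at $1$ and decreases by $6\alpha_m^2\rho_m^2$ at each test of depth $m$. The number $\omega_i$ starts at $\eta_i/2$ and decreases by $6\alpha_{i+1}^2$ whenever a child of its vertex is tested.
- **(I3)** $P$ contains vectors $\ell_*,\ell_0,\dots,\ell_n$ that are biorthogonal to $g,u_0,\dots,u_n$ and satisfy $c(\ell_*)\le C_0$ and $c(\ell_i)\le\eta_i$.
- **(I4)** $L\cap g^\perp$ is contained in $P$ and is orthogonal to $u_0,\dots,u_n$.

The coefficients in (I2) always stay positive, since
$$\sum_m6N_m\alpha_m^2\rho_m^2=6\sum_m\alpha_m^2<1,\qquad 6R\alpha_{i+1}^2<\eta_i/2 .$$
Initially the path is empty. We fix $\ell_*\in L$ with $[g,\ell_*]=1$ and put $C_0:=c(\ell_*)$. At each operation, the vectors in (I3) are replaced by their lifts. When the search backtracks, we forget $u_n$ and $\ell_n$, which preserves (I1)–(I4).

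To enter a root, adjoin a plain index $j$, put $u_0:=e_j$, and tilt by $\sqrt{1-\eta_0}\,[u_0,\cdot]$. Then (I1)–(I4) hold, with $\ell_0$ the lift of $e_j$.

**Step 2: testing a vertex of depth $n\ge1$.** The path to its parent carries $u_0,\dots,u_{n-1}$. Let $\ell^\circ$ minimize the nonnegative quadratic form $c$ over
$$\{\ell\in P:\ [g,\ell]=0,\ [u_i,\ell]=1\text{ for all }i<n\}.$$
This set contains $\sum_{i<n}\ell_i$, so $c(\ell^\circ)\le(\sum_i\sqrt{\eta_i})^2\le\frac14$. By the multiplier rule, there is
$$v=\mu g+\sum_{i<n}\lambda_iu_i\qquad\text{with}\qquad[v,\cdot]=[\ell^\circ,\cdot]\ \text{ on }P.$$
Evaluating at $\ell^\circ$, $\ell_i$ and $\ell_*$ gives
$$\sum_{i<n}\lambda_i=c(\ell^\circ),\qquad|\lambda_i|\le\sqrt{\eta_i},\qquad|\mu|\le\sqrt{C_0}.\tag{7}$$
Put $\kappa:=1-c(\ell^\circ)\in[\frac34,1]$. Adjoin a plain index $j$ and define
$$A:=\kappa^{-1/2}[e_j,\cdot],\qquad\ell^\sharp:=\ell^\circ+\sqrt\kappa\,e_j,\qquad\bar u:=v+\kappa u_{n-1},\qquad\tilde g:=(\bar u-\ell^\sharp)/\kappa .$$
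By (I1) and (7), we have $c(\bar u)=c(\ell^\sharp)=[\bar u,\ell^\sharp]=1$. Moreover, both $\bar u$ and $\ell^\sharp$ are orthogonal to $g$ and have product one with each $u_i$. Hence $\tilde g$ is null and orthogonal to $g,u_0,\dots,u_{n-1}$ and $\ell^\sharp$.

On $P\oplus\mathbb Re_j$ we have
$$[\tilde g,\cdot]=[u_{n-1},\cdot]-A,\tag{8}$$
and (I2) holds with the additional term $\kappa A^2$ on the right-hand side. From now on, $A$ is carried over through the operations.

The vectors $G_\pm:=\alpha_n(\tilde g\pm\rho_ng)$ are null and orthogonal to each other. By (8),
$$[G_+,\cdot]^2+[G_-,\cdot]^2\le6\alpha_n^2\big([u_{n-1},\cdot]^2+A^2+\rho_n^2[g,\cdot]^2\big).$$
Neither $[G_+,\cdot]$ nor $[G_-,\cdot]$ vanishes at $e_j$. In view of (I2), (F1) and (F3), we can therefore perform the switch for $G_+$ and then the switch for $G_-$. We use the two indices assigned to the vertex.

Afterwards, (I1)–(I4) hold for $u_0,\dots,u_{n-1}$ with the updated coefficients, and (I2) has the additional term $(\kappa-6\alpha_n^2)A^2$. Identity (8) persists by (F3), and $\ell^\sharp$ remains in the position by (F2).

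We declare the vertex *closed* if both switches produce the first type in (5). With its two indices $i,i'$, the position then contains null vectors $G_+\pm2a_i$ and $G_-\pm2a_{i'}$. Hence this position and all later ones contain a vector
$$g+\frac{\pm a_i\pm a_{i'}}{\alpha_n\rho_n}.\tag{9}$$

Otherwise the vertex is *open*. Then the position contains a null vector $\tilde g+r_n$, where
$$r_n=\pm\rho_ng\pm2b_i/\alpha_n,\qquad\|r_n\|\le\rho_n\|g\|+2K\,2^{-n},\tag{10}$$
and $i$ is one of the two indices. Put $u_n:=u_{n-1}+r_n$. Since $r_n$ is null and orthogonal to $g,u_0,\dots,u_{n-1}$, (I1) holds. Since $\tilde g+r_n$ is orthogonal to the position, (8) gives $[u_n,\cdot]=A$ on it. The position also contains
$$w_n:=\ell^\sharp+\kappa(\tilde g+r_n)=v+\kappa u_n,\qquad\text{and}\qquad[u_n,w_n]=1.\tag{11}$$

We finish the test of an open vertex with the tilt by $\beta_n[u_n,\cdot]$, where $\beta_n^2:=\kappa-\eta_n\in[\frac12,1]$. Since $\kappa-6\alpha_n^2-\beta_n^2\ge\eta_n/2$, this tilt is admissible and (I2) holds for the longer path.

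Let $\ell_n$ be the iterated lift of $\sqrt\kappa\,e_j$. Then $A(\ell_n)=1$ and $c(\ell_n)\le\kappa-\beta_n^2=\eta_n$, and $\ell_n$ is orthogonal to $g,u_0,\dots,u_{n-1}$. Finally, $A$ vanishes on $\ell_*,\ell_0,\dots,\ell_{n-1}$ and on $L\cap g^\perp$. This proves (I3) and (I4).

**Step 3: the search does not terminate.** Each depth has finitely many vertices, and each vertex is tested at most once. Thus the current path converges to an infinite path of open vertices. Consider the vectors $u_n$ and $w_n$ belonging to this path.

By (10), the sequence $(u_n)$ converges. By (7) and (11), each $w_n$ is a bounded multiple of $g$ plus a combination of the $u_i$ whose coefficients have absolute sum at most two. Hence a subsequence of $(w_n)$ converges to some $w$.

Immediately before the last tilt of its test, $w_n$ belongs to the position. Immediately afterwards, (6) and (11) bound its distance from the extended position below by a positive constant independent of $n$. So the extended positions oscillate, as witnessed by $w$.

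**Step 4: the search terminates.** Then every infinite path from a root meets exactly one closed vertex. Giving a closed vertex of depth $n$ the weight $1/N_n=\rho_n^2$, we obtain total weight one. We average the vectors (9) with these weights. The final position therefore contains $g+r$, where
$$r=\sum_{n\ge1}\frac{\rho_n}{\alpha_n}\sum_{i\in I_n}t_ia_i,\qquad t_i\in\{-1,0,1\},$$
and only finitely many $t_i$ are nonzero. Since $D_n/\alpha_n=256R^28^n$, estimate (2) yields
$$\|r\|\le\sum_{n\ge1}\frac{\rho_n}{\alpha_n}KD_n(2N_n)^\theta\le512KR^2J^{\theta-1/2}\sum_{n\ge1}\big(8R^{\theta-1/2}\big)^n\le\varepsilon .$$
Together with (I4), this is the second outcome. ∎

**Theorem 3.** *Starting from the position with matrix $T=0$, we have a strategy under which every play is infinite and the extensions $\widehat{L_m}$ of its positions oscillate.*

*Proof.* We play in rounds. Each round begins with a position $L$ and a vector $u\in L$ with $\frac12<c(u)<2$. In the first round, we take $u=e_1$.

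The functional $\xi:=\frac12[u,\cdot]$ satisfies $\xi^2\le c/2$ on $L$. Tilt by $\xi$ with a plain index $j$, obtaining
$$L'=\{\ell+\sigma\xi(\ell)f_j+te_j:\ell\in L,\ t\in\mathbb R\}.$$
The vector $g:=(e_j+\sigma f_j)/2$ is null. On $L'$ we have $[g,\cdot]=(t-\xi(\ell))/2$ and $c\ge t^2+\xi(\ell)^2$, so Lemma 2 applies to $L'$ and $g$. Moreover, $u+c(u)g\in L'\cap g^\perp$.

We follow the strategy of Lemma 2. If the first outcome occurs, we are done. Otherwise the final position contains
$$u+c(u)g-c(u)(g+r)=u-c(u)r=:u'.$$
In round $m$, we choose $\varepsilon$ so small that necessarily $\|u'-u\|\le2^{-m}$ and $\frac12<c(u')<2$. The next round begins with $u'$.

If all rounds are completed, the vectors $u$ converge. Each belongs to the position at the beginning of its round. By (6), its distance from $\widehat{L'}$ is bounded below by a positive constant independent of the round. Hence the extended positions oscillate. ∎

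## 3 Nowhere proto-differentiable operators

We first express a splitting (4) on $\{1,\dots,n\}$ in terms of the matrices $T^s$ of $L^s$, with $T:=T^0$. The map $h$ is a bijection from each $L^s$ onto $\mathbb R^n$. Hence $h(H)=\ker\zeta^\top$ for some $\zeta\in\mathbb R^n$, and we may assume $\zeta^\top h(w_0+sw_1)>0$ for all $s\in[-1,1]$. The matrix $T^s-T$ vanishes on $h(H)$ and maps $h(w_0+sw_1)$ to $sq$, where $q:=k(w_1)-Th(w_1)$. Consequently,
$$T^{\pm1}=T\pm\lambda_\pm\,q\zeta^\top\qquad\text{with }\lambda_\pm>0,\ q\neq0.\tag{12}$$

For an open set $\Omega\subset\mathbb R^n$, let $\delta_\Omega$ denote the distance to $\mathbb R^n\setminus\Omega$ in the maximum norm. The next lemma realizes a splitting inside a polytope and destroys differentiability on its boundary.

**Lemma 4.** *Let $\Omega\subset\mathbb R^n$ be a nonempty open convex polytope contained in a unit cube. Let $\zeta\in\mathbb R^n$ and $\lambda_\pm,\varepsilon>0$. There is a Lipschitz function $\varphi\colon\mathbb R^n\to\mathbb R$ with the following properties.*

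- *(a) $0\le\varphi\le\varepsilon\delta_\Omega$.*
- *(b) There is a family of disjoint open convex polytopes, locally finite in $\Omega$, whose closures lie in $\Omega$ and cover $\Omega$. On each of them, $\varphi$ is affine with gradient within $\varepsilon$ of $\lambda_+\zeta$ or of $-\lambda_-\zeta$.*
- *(c) For $x\in\partial\Omega$ and $x'\in\Omega$, the quotient $\varphi(x+t(x'-x))/t$ has no limit as $t\searrow0$.*

*Proof.* Put
$$N(x):=\max\{\lambda_+\zeta^\top x,-\lambda_-\zeta^\top x\}+\tfrac\varepsilon2|x|_\infty .$$
Choose a set $S\subset\Omega$, locally finite in $\Omega$ and so dense that
$$\varphi_1(x):=\inf_{s\in S}N(x-s)\le\tfrac\varepsilon4\delta_\Omega(x)^2\qquad\forall x\in\Omega .$$
Only points $s$ with $|x-s|_\infty\le\delta_\Omega(x)/2$ matter in the infimum. Thus $\varphi_1$ is locally a minimum of finitely many translates of $N$. Extended by zero, it is Lipschitz on $\mathbb R^n$.

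Let $\psi(t):=\operatorname{dist}(t,\{2^j:j\in\mathbb Z\})$ for $t\geq0$, and set
$$\varphi:=\varphi_1+\tfrac\varepsilon2\,\psi\circ\delta_\Omega .$$
Then (a) holds. On $\Omega$, the function $\delta_\Omega$ is a minimum of finitely many affine functions. We obtain (b) by cutting each cube of a Whitney decomposition of $\Omega$ along finitely many hyperplanes.

On the segment in (c), $\delta_\Omega$ is a positive multiple of $t$ for small $t$. There $\varphi_1=O(t^2)$, whereas $\psi(t)/t$ oscillates between $0$ and $\frac13$. ∎

**Cells.** Fix the strategy of Theorem 3. For each finite word $\mathbf s$ of choices of the opponent, it provides a position $L_{\mathbf s}$ and a splitting of it.

We construct a countable family of *cells*, arranged in generations $m=0,1,\dots$. A cell $\Omega$ is an open convex polytope in a unit cube of some $\mathbb R^n$. We also regard it as a cylinder in $\mathbb R^{\mathbb N}$. With $Z_n:=Z_{\{1,\dots,n\}}$, a cell of generation $m$ and dimension $n$ carries the following data:

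- a word $\mathbf s$ of length $m$ whose splitting lives on $\{1,\dots,n\}$;
- an isomorphism $U_\Omega$ of $Z$ that preserves $Z_n$, is the identity on $Z_n^\perp$, and satisfies $c(U_\Omega z)\ge c(z)$ for all $z$;
- the matrix $T_\Omega$ of the position $U_\Omega L_{\mathbf s}$, which satisfies $\|T_\Omega\|<1$;
- a tolerance $0<\varepsilon_\Omega\le(m+1)^{-2}C_n^{-1}$, where $C_n:=\max\{1,\|e_1\|,\dots,\|e_n\|\}$.

The maps $U_\Omega$ will absorb the gradient errors in Lemma 4. Generation $0$ consists of the open unit lattice cubes of a suitable $\mathbb R^n$, with the empty word, $U_\Omega=\mathrm{Id}$, $T_\Omega=0$, and summable tolerances.

Let a cell $\Omega$ be given. The image under $U_\Omega$ of the splitting of $L_{\mathbf s}$ is again a splitting. By (12), its endpoints have matrices
$$T^{\pm}=T_\Omega\pm\lambda_\pm q\zeta^\top .$$
For $\gamma\in(0,\frac12)$ and an $n\times n$ matrix $E$ with $\|E\|\le1$, define $V$ on $Z_n$, in the coordinates $(h,k)$, by
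$$V(h,k):=(1-\gamma)^{-1/2}\big(h,\ (1-\gamma)k+\gamma Eh\big).$$
Let $V$ be the identity on $Z_n^\perp$. Convexity of $|\cdot|^2$ gives $c(Vz)\ge c(z)$. Fix $\gamma$ so small that $\|V-\mathrm{Id}\|\le2^{-m-2}$ as an operator on $Z$, for all such $E$.

Apply Lemma 4 with $(1-\gamma)\lambda_\pm$ in place of $\lambda_\pm$, and put
$$\Phi_\Omega(h):=\varphi(h_1,\dots,h_n)\sum_{i\le n}q_if_i\in Z,\qquad h\in\mathbb R^{\mathbb N}.$$
We take the $\varepsilon$ in Lemma 4 so small that $\|\Phi_\Omega\|\le\varepsilon_\Omega\delta_\Omega$ and that, on each polytope $Q$ from (b),
$$T_\Omega+q\nabla\varphi^\top=(1-\gamma)T^{\pm}+\gamma E\qquad\text{with }\|E\|<1.\tag{13}$$
This is possible because $E=T_\Omega+O(\varepsilon/\gamma)$ and $\|T_\Omega\|<1$.

Choose $n'\ge n$ such that the splittings of $L_{\mathbf s+}$ and $L_{\mathbf s-}$ live on $\{1,\dots,n'\}$. The *children* of $\Omega$ are the products $\Omega'$ of a polytope $Q$ with an open unit lattice cube of $\mathbb R^{n'-n}$. Such a child receives the word $\mathbf s\pm$, with the sign from (13), and the map $U_{\Omega'}:=VU_\Omega$, with $E$ from (13). Then $T_{\Omega'}$ is the matrix (13), and its norm is less than one. We choose the tolerances of the children so small that, in addition,
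$$\sum_{\Omega'}\varepsilon_{\Omega'}\le\tfrac12\varepsilon_\Omega,\qquad\varepsilon_{\Omega'}\le\tfrac12\inf_{\Omega'}\delta_\Omega.\tag{14}$$
This completes the recursion.

**The operator.** The tolerances of all cells are summable. Hence
$$\Phi:=\sum_\Omega\Phi_\Omega\colon\mathbb R^{\mathbb N}\to Z$$
converges uniformly and is continuous for the product topology. Its values satisfy $h(\Phi)=0$.

Let $\Psi_\Omega$ be the part of this sum that comes from $\Omega$ and its descendants. Since $\delta_{\Omega'}\le\delta_\Omega$ for every child $\Omega'$, (14) gives
$$\|\Psi_\Omega\|\le2\varepsilon_\Omega\delta_\Omega,\qquad\|\Psi_\Omega-\Phi_\Omega\|\le\delta_\Omega^2.\tag{15}$$
On $\Omega$, the function $\Phi-\Psi_\Omega$ is affine with linear part $h\mapsto\sum_i(T_\Omega h)_if_i$. Finally, we set
$$F:=k\circ\Phi,\qquad M:=\{z\in Z:k(z)=F(h(z))\}.$$

**Lemma 5.** *The set $M$ is the graph of a maximally monotone operator on $Y$.*

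*Proof.* Consider a finite family of cells that contains the ancestors of its members. The corresponding partial sum of $F$ is a Lipschitz function of finitely many variables. Almost everywhere, its derivative is one of the matrices $T_\Omega$. Hence it is nonexpansive for the Euclidean norm. By Fatou's lemma,
$$\sum_i\big(F_i(h)-F_i(h')\big)^2\le\sum_i(h_i-h_i')^2\qquad\forall h,h'\in\mathbb R^{\mathbb N}.$$
For $z\in M$, the vector $z-\Phi(h(z))$ has vanishing $k$-coordinates, so $h(z)\in\ell^2$ by (3). Another application of (3) shows that $M$ is monotone.

Now let $z\in Z$ satisfy $c(z-z')\ge0$ for all $z'\in M$. Put $h:=h(z)$ and $h^N:=(h_1,\dots,h_N,0,\dots)$. Testing with $z'=\sum_{i\le N}h_ie_i+\Phi(h^N)\in M$ yields
$$0\le c\big(z-\Phi(h^N)\big)-\sum_{i\le N}h_i^2 .$$
As $N\to\infty$, we get $\sum_ih_i^2\le c(z-\Phi(h))$. By (3), all $k$-coordinates of $z-\Phi(h)$ vanish. Thus $z\in M$. ∎

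**Theorem 6.** *Let $X$ be a real Banach space that contains the spaces $\ell_p^n$ uniformly for some $p\in[1,\infty]\setminus\{2\}$. Then there is a maximally monotone operator $B\colon X\rightrightarrows X^*$ which is not proto-differentiable at any point of its graph.*

*Proof.* We first work on $Y$. Fix $z\in M$, and put $\bar h:=h(z)$ and $M_\tau:=(M-z)/\tau$. For $w\in Z$, define
$$\Delta_\tau(w):=\frac{\Phi(\bar h+\tau h(w))-\Phi(\bar h)}\tau .$$
Then $w\in M_\tau$ if and only if $k(w)=k(\Delta_\tau(w))$.

**Case 1: $\bar h$ lies in a cell $\Omega_m$ of every generation $m$.** The words of these cells describe one play. Let $L_m$ be its positions, and put $U_m:=U_{\Omega_m}$. Since
$$\prod_{m\ge0}(1+2^{-m-2})\le e^{1/2}<2,$$
the maps $U_m$ converge in norm to an isomorphism $U$. By Theorem 3, the sets $\widehat{L_m}$ oscillate, with some witness $v$. Hence the sets $U_m\widehat{L_m}$ oscillate, with witness $Uv$.

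Let $n$ be the dimension of $\Omega_m$, and put
$$\delta:=\delta_{\Omega_m}(\bar h),\qquad\tau_m:=\frac{\delta}{(m+1)C_n}.$$
Then $\tau_m\to0$. If $\|w\|<m+1$, the point $\bar h+\tau_mh(w)$ lies in $\Omega_m$, and $\delta_{\Omega_m}\le2\delta$ there. By (15),
$$\Delta_{\tau_m}(w)=\sum_i\big(T_{\Omega_m}h(w)\big)_if_i+r(w),\qquad\|r(w)\|\le\frac{6\varepsilon_{\Omega_m}\delta}{\tau_m}\le\frac6{m+1},$$
and $h(r(w))=0$. For such $w$, we therefore have
$$w\in M_{\tau_m}\implies w-r(w)\in U_m\widehat{L_m},\qquad w\in U_m\widehat{L_m}\implies w+r(w)\in M_{\tau_m}.$$
Both sets contain $0$, so their distances from any fixed vector differ by at most $6/(m+1)$ for large $m$. Hence the sets $M_{\tau_m}$ oscillate.

**Case 2: there is a first generation $m$ in which no cell contains $\bar h$.** Then $m=0$, or $\bar h$ lies in a cell of generation $m-1$. Near $\bar h$, the cells of generation $m$ have a common dimension $n$ and form a locally finite family whose closures cover a neighborhood of $\bar h$. Shrinking the neighborhood, we may assume that only finitely many of them meet it and that each of these has $\bar h$ on its boundary. The second estimate in (15) gives
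$$\Phi(h)=\Lambda(h_1,\dots,h_n)+O\Big(\max_{i\le n}|h_i-\bar h_i|^2\Big).\tag{16}$$
Here $\Lambda$ collects the generations up to $m$. It is Lipschitz, with values in $\operatorname{span}\{f_1,\dots,f_n\}$.

Choose one of these cells $\Omega$ and a direction $x\in\mathbb R^n$ pointing from $\bar h$ to a point of $\Omega$. On $\Omega$, the map $\Lambda$ differs from $\Phi_\Omega$ by an affine function. By Lemma 4(c) and $q\ne0$, the bounded difference quotients of $\Lambda$ at $\bar h$ in direction $x$ do not converge. Let $\pi$ be one of their cluster points.

Put $w:=\sum_{i\le n}x_ie_i$. Since $w+\Delta_\tau(w)\in M_\tau$, (16) shows that $w+\pi$ belongs to the outer limit of $M_\tau$.

Suppose that it belongs to the inner limit. Then there are $w_\tau\in M_\tau$ with $w_\tau\to w+\pi$. We have $k(\Delta_\tau(w_\tau))=k(w_\tau)\to k(\pi)$ coordinatewise, and $h_i(w_\tau)\to x_i$ for $i\le n$. By (16) and the Lipschitz continuity of $\Lambda$, the difference quotients of $\Lambda$ in direction $x$ converge to $\pi$. This is a contradiction.

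**Passage to $X$.** Define
$$\operatorname{gph}B:=\{(x,y)\in Y\times X^*:(x,y|_Y)\in M\}.$$
This set is monotone. It is invariant under translation by $(0,y')$ whenever $y'|_Y=0$. Hence any pair $(x,y)$ monotonically related to it has $x\in Y$, and Lemma 5 together with the Hahn–Banach theorem gives $(x,y|_Y)\in M$. Thus $B$ is maximally monotone.

Let $\tilde z\in\operatorname{gph}B$ restrict to $z\in M$. Again by the Hahn–Banach theorem,
$$\operatorname{dist}\big((x,y),(\operatorname{gph}B-\tilde z)/\tau\big)=\operatorname{dist}\big((x,y|_Y),M_\tau\big)\qquad\forall(x,y)\in Y\times X^*.$$
So the inner and outer limits differ at $\tilde z$ as well. ∎

**Corollary 7.**

1. *Let $X$ be infinite-dimensional, and suppose that every maximally monotone operator on $X$ is proto-differentiable at some point of its graph. Then $X$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for all $\varepsilon\in(0,1)$.*
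2. *Let $1\le p<\infty$. Let $X$ be a separable infinite-dimensional $L^p(\mu)$, or $W^{k,p}(D)$ or $W_0^{k,p}(D)$ for a nonempty open set $D\subset\mathbb R^d$. Then every maximally monotone operator on $X$ has a point of proto-differentiability if and only if $p=2$.*

*Proof.* By the Maurey–Pisier theorem [6], an infinite-dimensional space contains the spaces $\ell_p^n$ uniformly when $p$ is the supremum of its types, and also when $p$ is the infimum of its cotypes. Theorem 6 forces both numbers to be $2$.

In the second assertion, disjointly supported functions span copies of $\ell_p^n$, so Theorem 6 applies for $p\neq2$. For $p=2$, the resolvent is Lipschitz and hence Gâteaux differentiable on a dense set [7]. The claim then follows from [12, Theorem 4]. ∎

Our argument does not decide the case of separable non-Hilbertian spaces that have type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$.

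## 4 Directional differentiability of resolvents

Let $2<p<\infty$ and $p':=p/(p-1)$. The map
$$j_p\colon L^p(\mu)\to L^{p'}(\mu),\qquad j_p(x):=|x|^{p-2}x,$$
is the duality map with gauge $t^{p-1}$. It is Fréchet differentiable and satisfies
$$\langle x-x',j_p(x)-j_p(x')\rangle\ge2^{2-p}\|x-x'\|^p.\tag{17}$$
For maximally monotone $B$, the operator $j_p+B$ is maximally monotone by the sum theorem [9]. It is coercive by (17), and hence surjective. Therefore the resolvent $S:=(j_p+B)^{-1}$ is single-valued, everywhere defined and monotone, and (17) gives
$$\|S(y)-S(y')\|\le2\,\|y-y'\|^{p'-1}.\tag{18}$$
Although the inclusion $y\in j_p(x)+B(x)$ is well posed, its solution map need not have a derivative anywhere, even in the graphical sense.

**Theorem 8.** *Let $2<p<\infty$, and let $L^p(\mu)$ be infinite-dimensional. There is a maximally monotone operator $B$ on $L^p(\mu)$ whose resolvent $S=(j_p+B)^{-1}$ is nowhere proto-differentiable. In particular, $S$ is nowhere Hadamard directionally differentiable.*

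*Proof.* Take $B$ from Theorem 6. The map $(x,y)\mapsto(y+j_p(x),x)$ carries $\operatorname{gph}B$ onto $\operatorname{gph}S$. This map and its inverse are Fréchet differentiable. Hence its derivative carries the inner and outer limits of the blow-ups of $\operatorname{gph}B$ onto those of $\operatorname{gph}S$, and these differ at every point. Finally, a Hadamard directionally differentiable map is proto-differentiable. ∎

Viewing $S$ as an operator from $L^{p'}(\mu)$ to its dual, and exchanging the names of the exponents, we obtain the single-valued form of Theorem 6.

**Corollary 9.** *Let $1<p<2$, and let $L^p(\mu)$ be infinite-dimensional. There is an everywhere defined monotone map $S\colon L^p(\mu)\to L^p(\mu)^*$ that is Hölder continuous with exponent $p-1$, hence maximally monotone, and is nowhere proto-differentiable.*

## References

[1] S. Adly and R. T. Rockafellar, Sensitivity analysis of maximally monotone inclusions via the proto-differentiability of the resolvent operator, *Math. Program.* 189 (2021), 37–54.

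[2] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, American Mathematical Society, 2000.

[3] Y. García and M. Lassonde, Representable monotone operators and limits of sequences of maximal monotone operators, *Set-Valued Var. Anal.* 20 (2012), 61–73.

[4] B. Kirchheim, *Rigidity and Geometry of Microstructures*, Lecture Note 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

[5] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, 1977.

[6] B. Maurey and G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, *Studia Math.* 58 (1976), 45–90.

[7] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976), 130–185.

[8] S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, *Ann. of Math.* 157 (2003), 715–742.

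[9] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.

[10] R. T. Rockafellar, Maximal monotone relations and the second derivatives of nonsmooth functions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 2 (1985), 167–184.

[11] R. T. Rockafellar, Proto-differentiability of set-valued mappings and its applications in optimization, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 6, supplement (1989), 449–482.

[12] G. Wachsmuth, Maximal monotone operators with non-maximal graphical limit, arXiv preprint, July 2021.
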